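# On the Polyhedricity of Friction Constraints at Solutions with Quasianalytic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unit ball of $L^\infty(\partial\Omega)$ is known to be non-polyhedric in $H^{-1/2}(\partial\Omega)$. We determine how regular the load of the scalar Tresca friction problem with constant friction bound can be if this defect is to occur at the solution. Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain with piecewise analytic boundary, and fix a Denjoy–Carleman class with log-convex weights. We prove that polyhedricity holds at the solution for all loads in the class if and only if the class is quasianalytic. The same condition decides whether the classical formula for the directional derivative of the solution map is valid for all these loads. Thus, counterexamples exist in every Gevrey class of order greater than one, while analytic loads require no hypothesis on the contact set. We also show that a strictly increasing family of bounded loads contains at most countably many counterexamples.

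**MSC:** 49K40, 35R35, 35B60, 26E10

## 1 Introduction

Since the work of [Mignot 1976; Haraux 1977], polyhedricity has been the standard route to directional derivatives for variational inequalities. In problems with prescribed friction, the set to be examined is that of the admissible friction forces,
$$M=\{q\in L^\infty(\partial\Omega)\mid -1\le q\le1\}\subset H^{-1/2}(\partial\Omega).$$
The classical analysis in [Sokołowski and Zolésio 1992, Section 4.5] relies on regularity hypotheses for the unknown contact set. The more recent works [Bourdin et al. 2022; Adly et al. 2023] assume instead that the second epi-derivative of the friction functional can be computed pointwise. In [Christof and Wachsmuth 2018, Corollary 3.3], it was shown that $M$ is not polyhedric, and the authors concluded that hypotheses on the contact set are unavoidable in the approach via polyhedricity.

Their counterexample prescribes a state, built from a distance function, and places no requirement on the load that produces it. Here we ask how far it can be improved in this respect. For the scalar friction problem on any bounded Lipschitz domain with piecewise analytic boundary, the answer is the Denjoy–Carleman condition. Consider the loads $f$ with
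$$|\partial^\alpha f|\le C^{|\alpha|+1}|\alpha|!\,m_{|\alpha|},$$
where $(m_k)$ is a given nondecreasing, log-convex sequence with $m_0=1$. Then $M$ is polyhedric at the solution for all such $f$ if and only if
$$\sum_{k\ge1}\frac1{k\,m_k^{1/k}}=\infty. \tag{1.1}$$
If (1.1) fails, then the classical derivative formula is itself false at some load in the class.

The closest related results concern the thin obstacle problem. For analytic obstacles on a hyperplane, free boundary points have finite order and their structure is well understood, see [Lewy 1972; Garofalo and Petrosyan 2009; Focardi and Spadaro 2022]. For $C^\infty$ obstacles, points of infinite order permit essentially arbitrary contact sets, see [Fernández-Real and Ros-Oton 2021]. The analytic theory removes the data by solving a Cauchy problem, which is not possible for quasianalytic data. Our main tool is a unique continuation theorem for the Signorini problem that only needs an approximate solution of this Cauchy problem. To our knowledge, this theorem and the threshold (1.1) are new.

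The paper is organized as follows.

Section 2 introduces the friction problem and reduces polyhedricity to a capacitary condition on the boundary of the slip zone.

Section 3 contains the main result, Theorem 3.1. The counterexample is Theorem 3.4, the unique continuation result is Theorem 3.6, and the positive result, which also allows quasianalytic boundaries, is Theorem 3.9. Theorem 3.11 limits the number of counterexamples in a monotone family of bounded loads.

Section 4 discusses consequences and the scope of the results.

## 2 Motivation

We study the scalar Tresca problem
$$\text{Find }y\in V:\quad \langle Ay-f,v-y\rangle+\int_\Gamma|v|-\int_\Gamma|y|\ge0\quad\forall v\in V \tag{2.1}$$
under the following standing assumptions:

(i) $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz domain with boundary $\Gamma$.

(ii) There is a relatively open set $\Gamma_0\subset\Gamma$ with $\mathcal H^{d-2}(\Gamma\setminus\Gamma_0)<\infty$ that is locally the graph of a $C^\infty$ function.

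(iii) $V=H^1(\Omega)$, $\langle Ay,v\rangle=\int_\Omega(\nabla y\cdot\nabla v+yv)$ and $f\in V^\star$.

We call $\Gamma$ *piecewise analytic* if $\Gamma_0$ can be chosen analytic. Balls and Lipschitz polyhedra are examples. Via the trace, $H^{-1/2}(\Gamma)$ is a closed subspace of $V^\star$, and we regard $M$ as a subset of $V^\star$.

The unique solution $y=S(f)$ of (2.1) and its friction force $q$ are characterized by
$$Ay+q=f,\qquad q\in M,\qquad qy=|y|\ \text{ a.e. on }\Gamma. \tag{2.2}$$
For bounded loads, testing with $(S(f)-S(\tilde f)-c)^+$, $c=\|(f-\tilde f)^+\|_\infty$, gives
$$S(f)-S(\tilde f)\le\|(f-\tilde f)^+\|_\infty. \tag{2.3}$$
In particular, $\|y\|_\infty\le\|f\|_\infty$.

**Definition 2.1.** Let $\mathcal R_M(q)=\mathbb R^+(M-q)$, $\mathcal T_M(q)=\overline{\mathcal R_M(q)}$ and $\mathcal N_M(q)=\mathcal T_M(q)^\circ$. The set $M$ is *polyhedric at $q$ w.r.t. $y$* if
$$\mathcal T_M(q)\cap y^\perp=\overline{\mathcal R_M(q)\cap y^\perp}.$$
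If this holds for the pair in (2.2), we call $f$ a *polyhedric load*.

For $p\in M$, we have $\langle p-q,y\rangle=0$ exactly when $p=q$ a.e. on $\{y\ne0\}$. Therefore,
$$\begin{aligned}
\mathcal N_M(q)&=\{v\in V\mid qv=|v|\text{ a.e. on }\Gamma\},\\
\mathcal C:=(\mathcal R_M(q)\cap y^\perp)^\circ&=\{v\in V\mid qv=|v|\text{ a.e. on }\Gamma\cap\{y=0\}\}.
\end{aligned}$$
Elements of $\mathcal C$ vanish a.e. on the stick set $\{|q|<1\}$. By [Christof and Wachsmuth 2018, Theorem 2.3], $S$ is Hadamard directionally differentiable at every polyhedric load, and $\delta=S'(f;g)$ is the unique solution of
$$\delta\in\mathcal C,\qquad\langle A\delta-g,v-\delta\rangle\ge0\quad\forall v\in\mathcal C. \tag{2.4}$$
This is the classical derivative formula referred to above.

The cone $\mathcal C$ ignores null sets, even if they have positive capacity. We use the capacity of $H^1(\mathbb R^d)$ and identify $v\in V$ with the quasi-continuous representative of its image under a fixed bounded extension operator. We need three standard facts, see [Adams and Hedberg 1996, Sections 5.1, 6.2 and 9.1].

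(C1) Sets of $\sigma$-finite $\mathcal H^{d-2}$-measure have zero capacity. Compact sets of Hausdorff dimension greater than $d-2$ have positive capacity.

(C2) For $v\in V$ and q.e. $x\in\Gamma_0$, the mean of $|v-v(x)|$ over $\Gamma\cap B_r(x)$ tends to zero as $r\to0$.

(C3) A function in $H^1(\mathbb R^d)$ that vanishes q.e. on a closed set $K$ belongs to the closure of $C_c^\infty(\mathbb R^d\setminus K)$.

Fact (C2) follows from the trace and Poincaré inequalities, because q.e. point is a Lebesgue point of $v$ and satisfies $r^{2-d}\int_{B_r(x)}|\nabla v|^2\to0$.

If $f$ is bounded, then $y$ solves a Neumann problem with bounded data and is continuous up to $\Gamma_0$. We denote by $\Gamma^\pm$ the boundary of $\Gamma_0\cap\{\pm y>0\}$ relative to $\Gamma_0$.

**Lemma 2.2.** *Let $f\in L^\infty(\Omega)$. If every $v\in\mathcal C$ vanishes q.e. on $\Gamma^+\cup\Gamma^-$, then $f$ is a polyhedric load.*

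*Proof.* Let $\mathcal D$ be the closure of the convex cone $\mathcal N_M(q)+\mathbb Ry$. It suffices to prove $\mathcal C\subset\mathcal D$, since then
$$\mathcal T_M(q)\cap y^\perp\subset\mathcal D^\circ\subset\mathcal C^\circ=\overline{\mathcal R_M(q)\cap y^\perp}.$$
With $v$, the cone $\mathcal C$ contains $\max(v,0)$ and $\min(v,0)$. By symmetry, we only need to treat $v\in\mathcal C$ with $v\ge0$.

Such a $v$ vanishes q.e. on the closed set $K=\Gamma^-\cup(\Gamma\setminus\Gamma_0)$. Choose $\varphi_n\in C_c^\infty(\mathbb R^d\setminus K)$ with $\varphi_n\to v$. The bounded functions $v_n=\min(v,\varphi_n^+)$ belong to $\mathcal C$ and converge to $v$. The set $\operatorname{supp}\varphi_n\cap\Gamma_0\cap\{y<0\}$ is compact, so $y$ is bounded away from zero on it. For large $\lambda$, we thus have $v_n+\lambda y\le0$ a.e. on $\Gamma\cap\{y<0\}$. It follows that $v_n+\lambda y\in\mathcal N_M(q)$, and hence $v\in\mathcal D$. ∎

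## 3 Polyhedricity at solutions with regular data

A *weight sequence* is a sequence $m=(m_k)_{k\ge0}$ of positive numbers with $1=m_0\le m_1$ and $m_k^2\le m_{k-1}m_{k+1}$. Then $m_k$ and $m_k^{1/k}$ are nondecreasing, and $m_jm_k\le m_{j+k}$. A smooth function is of class $C^{\{m\}}$ if, on each compact subset of its domain, it satisfies $|\partial^\alpha f|\le C^{|\alpha|+1}|\alpha|!\,m_{|\alpha|}$ for some $C$ and all $\alpha$. We write $C^{\{m\}}(\overline\Omega)$ for the functions that are of this class near $\overline\Omega$.

The sequence $m$ is *quasianalytic* if (1.1) holds. This is equivalent to $\sum_k m_{k-1}/(km_k)=\infty$, see [Hörmander 1990, Theorem 1.3.8]. The class $C^{\{m\}}$ contains the analytic functions and is stable under sums, products and compositions, see [Thilliez 2008]. Differentiation maps it into the class of the *shifted* weight sequence $(m_{k+1}/m_1)$. Shifting does not affect quasianalyticity.

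Our main result is the following.

**Theorem 3.1.** *Let $\Gamma$ be piecewise analytic and let $m$ be a weight sequence. The following are equivalent:*

*(i) The sequence $m$ is quasianalytic.*

*(ii) Every $f\in C^{\{m\}}(\overline\Omega)$ is a polyhedric load.*

*(iii) For all $f\in C^{\{m\}}(\overline\Omega)$ and $g\in V^\star$, the derivative $S'(f;g)$ exists and solves (2.4).*

The proof is local. Write $x=(x',x_d)$ and
$$B_r^+=B_r\cap\{x_d>0\},\qquad B_r'=B_r\cap\{x_d=0\},\qquad\partial^+B_r=\partial B_r\cap\{x_d>0\}.$$
Around a point of $\Gamma_0$, we use normal coordinates: $x'$ parametrizes $\Gamma$ as a graph over its tangent plane, and $x_d$ is the signed distance to $\Gamma$, positive in $\Omega$. For bounded $f$, (2.2) becomes
$$Ly:=\operatorname{div}(a\nabla y)-by=-bf\ \text{ in }B_R^+,\qquad\partial_dy=q\ \text{ on }B_R'. \tag{3.1}$$
Here $b=a_{dd}$ is the Jacobian, and
$$a\text{ is smooth, symmetric and positive definite},\quad a(0)=I,\quad a_{id}=0\text{ for }i<d. \tag{3.2}$$
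We decrease $R$ whenever necessary.

### 3.1 Reduction to a Signorini problem

We first show that opposite slip zones do not touch. For the flat problem without load, this is due to [Allen et al. 2015], see also [Colombo and Figalli 2024, Appendix B]. We give a proof for (3.1), using a barrier and the monotonicity technique of [Weiss 1999]. Set $y_r(x)=y(rx)/r$ and $a_r(x)=a(rx)$. Then $\operatorname{div}(a_r\nabla y_r)=O(r)$ in $L^\infty(B_1^+)$.

**Lemma 3.2.** *There are $\varepsilon,r_0>0$, depending only on the chart and on a bound for $\|f\|_\infty$, with the following property. If $r\le r_0$ and $y\ge-\varepsilon r$ in $B_r^+$, then $y\ge0$ on $B_{r/2}'$.*

*Proof.* Let $\varepsilon=1/(4d+4)$. For $\xi\in B_{1/2}'$, define
$$\psi(x)=-\frac{x_d}2+\frac{d\,x_d^2-|x'-\xi|^2}{d+1}.$$
On the spherical part of the boundary of $B^+_{1/2}(\xi)$, we have $\psi\le-\varepsilon\le y_r$. Since $\Delta\psi=2/(d+1)$, the function $z=\psi-y_r$ satisfies $\operatorname{div}(a_r\nabla z)\ge0$ for small $r$. On the flat part, $z>0$ implies $y_r<0$ and thus $\partial_dz=1/2$. Testing with $z^+$ gives $z\le0$. Hence $y_r(\xi)\ge\psi(\xi)=0$. ∎

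**Proposition 3.3.** *Let $f\in L^\infty(\Omega)$. Every point of $\Gamma_0$ has a neighborhood in $\Gamma_0$ on which $y\ge0$ or on which $y\le0$.*

*Proof.* We work in (3.1) and may assume $y(0)=0$. After even reflection, $a$ is Lipschitz and $\operatorname{div}(a\nabla y)$ is the divergence of a bounded field. Thus $\nabla y$ is locally in BMO, see [Campanato 1965]. Let $p_r$ be its mean over $B_r$. The last component of $p_r$ vanishes by symmetry, and the John–Nirenberg and Morrey inequalities yield
$$\|y_r-p_r\cdot x\|_{W^{1,2d}(B_2)}\le C,\qquad|p_r|\le C(1+|\log r|). \tag{3.3}$$
Define
$$Q(v)=\int_{B_1^+}|\nabla v|^2-\int_{\partial^+B_1}v^2,\qquad W(v)=Q(v)+2\int_{B_1'}|v|.$$
Adding a linear function of $x'$ does not change $Q$. So (3.3) implies
$$W(y_r)\ge c|p_r|-C. \tag{3.4}$$
Let $z_r$ be the one-homogeneous function that equals $y_r$ on $\partial^+B_1$. Differentiation gives, for a.e. $r$,
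$$\frac{\mathrm d}{\mathrm dr}W(y_r)=\frac dr\big(W(z_r)-W(y_r)\big)+\frac1r\int_{\partial^+B_1}(x\cdot\nabla y_r-y_r)^2.$$
The function $y_r$ minimizes the rescaled energy of (2.1) for its values on $\partial^+B_1$. Since $a_r=I+O(r)$, the first term on the right is at least
$$-C\big(1+\|y_r\|_{H^1(B_1^+)}^2+\|z_r\|_{H^1(B_1^+)}^2\big).$$
By (3.3), this bound has mean $O(\log^2r)$ over $[r,2r]$ and is therefore integrable at zero. Together with (3.4), this shows that $p_r$ is bounded and that the second term on the right is integrable at zero.

Consequently, along a sequence $r\to0$, the functions $y_r$ converge uniformly and weakly in $H^1(B_1^+)$ to a one-homogeneous harmonic function $y_0$. Moreover, $q(r\,\cdot)$ converges weakly-$\star$ to some $q_0$ with $\partial_dy_0=q_0$ and $q_0y_0=|y_0|$ on $B_1'$. Test this equation with $y_0$ and $x_d$, multiplied by radial cut-offs increasing to the indicator of $B_1$. For the bilinear form of $Q$, we obtain
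$$Q(y_0,y_0)=-\int_{B_1'}|y_0|,\qquad Q(y_0,x_d)=0.$$
Also $Q(x_d,x_d)=0$. Choose $c$ such that $y_0-cx_d$ has mean zero on $\partial^+B_1$. The first non-zero Steklov eigenvalue of the ball is one, so even reflection gives $Q(y_0-cx_d)\ge0$. Hence $y_0=0$ on $B_1'$, and odd reflection shows that $y_0$ is a multiple of $x_d$. Lemma 3.2 now applies to $y$ or to $-y$. ∎

Where $y\ge0$ on the boundary, $u=y-x_d$ solves a Signorini problem
$$\operatorname{div}(a\nabla u)=F\ \text{ in }B_R^+,\qquad u\ge0,\quad\partial_du\le0,\quad u\,\partial_du=0\ \text{ on }B_R' \tag{3.5}$$
with bounded $F$. Weak solutions of (3.5) are $C^{1,\alpha}$ up to $B_R'$ for some $\alpha>0$. For $R=1$,
$$\|u\|_{C^{1,\alpha}(B_{1/2}^+)}\le C\big(\|u\|_{L^2(B_1^+)}+\|F\|_\infty\big), \tag{3.6}$$
where $C$ depends only on $d$ and on the ellipticity and Lipschitz constants of $a$, see [Uraltseva 1987; Garofalo and Smit Vega Garcia 2014]. Thus, for every bounded load, $y$ is $C^1$ up to $\Gamma_0$ and $q$ is continuous on $\Gamma_0$. In particular, $q=\pm1$ on $\Gamma^\pm$.

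### 3.2 Non-quasianalytic loads

As in [Christof and Wachsmuth 2018], the counterexample uses a zero set of measure zero and positive capacity. Lemma 3.2 shows that this set constrains the perturbed solutions.

**Theorem 3.4.** *Suppose that $\Gamma$ is analytic near one of its points and that the weight sequence $m$ is not quasianalytic. Then there are $f,g\in C^{\{m\}}(\overline\Omega)$ such that the solution of (2.4) is not a weak accumulation point of $(S(f+tg)-S(f))/t$ as $t\searrow0$. In particular, $f$ is not a polyhedric load.*

*Proof.* Let $m'=(1,1,m_0,m_1,\dots)$. This is a non-quasianalytic weight sequence, and second derivatives of $C^{\{m'\}}$ functions are of class $C^{\{m\}}$.

Consider the infinite convolution of the normalized indicators of $[0,\ell_k]$, where $\ell_0=\epsilon$ and $\ell_k=\min(\epsilon,m'_{k-1}/(km'_k))$. By [Hörmander 1990, Theorem 1.3.5], it is a nonnegative bump function whose $k$-th derivative is bounded by $C_\epsilon2^kk!\,m_k'$. Its support shrinks to a point as $\epsilon\to0$. Primitives and products of such bumps provide cut-offs of class $C^{\{m'\}}$. By summing countably many translated bumps with sufficiently small positive weights, we also obtain a function $\psi\ge0$ of this class whose zero set is exactly the middle-thirds Cantor set $K_0\subset[0,1]$.

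Work in an analytic normal chart and let $\rho<R/2$. Choose cut-offs $\chi(x)$ and $\zeta(x')$ of class $C^{\{m'\}}$ with values in $[0,1]$ such that $\chi$ is supported in the chart, $\chi=1$ on $B_{2\rho}$, $\operatorname{supp}\zeta\subset B_{2\rho}'$ and $\zeta=1$ on $B_\rho'$. Set
$$y=\chi(x)\big(x_d+\psi(x_1)\zeta(x')\big),$$
extend $y$ by zero, and let $f=-\Delta y+y$, with the Laplacian of the original coordinates. Then $f\in C^{\{m\}}(\overline\Omega)$ and $y\ge0$ in $\Omega$. On $\Gamma$, the function $q=\partial_dy=\chi$ takes values in $[0,1]$ and equals one where $y>0$. Hence $y=S(f)$ by (2.2). The zero set of $y$ in $B_\rho'$ is the null set $K=B_\rho'\cap\{x_1\in K_0\}$.

Choose $\delta$ of class $C^{\{m'\}}$, supported in $B_\rho$, with $\partial_d\delta=0$ on $B'_\rho$ and $\delta=-1$ near the origin. Then $\delta\in\mathcal C$, so $\delta$ solves (2.4) for $g=A\delta=-\Delta\delta+\delta$.

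On the other hand, (2.3) gives $S(f+tg)\ge-t\|g\|_\infty$. By Lemma 3.2, there is a fixed $r>0$ such that $S(f+tg)\ge0$ on $B_r'$ for all small $t$. The difference quotients therefore lie in the closed convex set
$$\{v\in V\mid v\ge0\text{ q.e. on }K\cap B_r'\}.$$
In every neighborhood of the origin, $K$ has dimension $d-2+\log2/\log3$. By (C1), this convex set does not contain $\delta$. ∎

### 3.3 Unique continuation for the Signorini problem

Throughout this subsection, $u$ is a bounded solution of (3.5) with coefficients as in (3.2). For $\xi\in B_R'$, we put
$$\omega_\xi(r)=\sup_{B_r^+(\xi)}|u|.$$
We need a three-radii inequality with a source term and with explicit dependence on the exponent. The first step of its proof is the known frequency computation, see [Garofalo and Smit Vega Garcia 2014]. For an approach by Carleman estimates, see [Koch et al. 2016].

**Lemma 3.5.** *There are $C\ge1$ and $R_1>0$ with the following property. If $\tau\ge1$, $E\ge1$ and $|F|\le Ex_d^\tau$, then*
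$$\omega_\xi(r)\le C^\tau\Big(\Big(\frac rs\Big)^\tau\omega_\xi(s)+Er^\tau\Big)\qquad\forall\,\xi\in B'_{R_1},\ 0<s\le r\le R_1.$$

*Proof.* The substitution $x=\xi+a(\xi)^{1/2}z$ preserves the half-space and restores (3.2). It changes distances by bounded factors, which are absorbed in $C^\tau$. We may thus assume $\xi=0$. All constants below are independent of $\tau$ and $E$.

*Step 1: The homogeneous problem.* Let $v\not\equiv0$ solve (3.5) with $F=0$ in $B_\rho^+$. Put $\mu=ax\cdot x/|x|^2$, $Z=ax/\mu$ and $\nu=x/|x|$, and define
$$H_v(r)=r^{1-d}\int_{\partial^+B_r}\mu v^2,\qquad D(r)=r^{2-d}\int_{B_r^+}a\nabla v\cdot\nabla v=r^{2-d}\int_{\partial^+B_r}v\,a\nabla v\cdot\nu.$$
The divergence theorem for $v^2a\nu$ gives $rH_v'=2D+O(r)H_v$. Since $\nabla Z=I+O(|x|)$, we further have
$$\operatorname{div}\big((a\nabla v\cdot\nabla v)Z-2(Z\cdot\nabla v)a\nabla v\big)=(d-2+O(|x|))\,a\nabla v\cdot\nabla v.$$
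This field has no flux through $B_r'$. Indeed, $Z$ is tangential there, and the tangential gradient of $v$ vanishes where $\partial_dv\ne0$. Integration and the Cauchy–Schwarz inequality yield
$$rD'=2r^{3-d}\int_{\partial^+B_r}\frac{(a\nabla v\cdot\nu)^2}\mu+O(r)D\ge\frac{2D^2}{H_v}-CrD.$$
So there is $C_1$, independent of $v$, such that $e^{C_1r}D/H_v$ is nondecreasing where $H_v>0$. As $H_v(r)=0$ forces $v=0$ in $B_r^+$, the set $\{H_v>0\}$ is an interval ending at $\rho$. Near its left endpoint, $rH_v'/H_v$ is bounded, so this endpoint is zero.

Define $\phi$ by $r\phi'/\phi=e^{-C_1r}$ and $\phi(r)/r\to1$ as $r\to0$. We have shown that $\log H_v(r)$ is a convex function of $\log\phi(r)$, up to an error $O(r)$.

*Step 2: The source term.* Fix a small $R_0$ and define $r_j$ by $\phi(r_j)=2^{-j}\phi(R_0)$. Then $r_j$ differs from $2^{-j}R_0$ by a factor of at most two.

Let $v$ solve the homogeneous problem in $B_r^+$ with $v=u$ on $\partial^+B_r$. On $B_r'$, we have $\partial_d(u-v)\ge0$ where $u>v$, and $\partial_d(u-v)\le0$ where $u<v$. The weak maximum principle therefore gives
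$$\|u-v\|_{L^\infty(B_r^+)}\le CEr^{\tau+2}. \tag{3.7}$$
Set $X_j=2^{j\tau}H_u(r_j)^{1/2}$. We apply (3.7) with $r=r_{j-1}$, Step 1 and the inequality of arithmetic and geometric means. Since $2^{j+1}r_{j-1}\le8R_0\le1$, we obtain
$$X_j\le\tfrac12(1+Cr_{j-1})(X_{j-1}+X_{j+1})+CEr_{j-1}^2.$$
Fix $n$ and let $X=\max_{0\le j\le n}X_j$. Then
$$2X_j-X_{j-1}-X_{j+1}\le\epsilon2^{-j}\quad(0<j<n),\qquad\epsilon=CR_0(X+E).$$
The sequence $X_j+2\epsilon2^{-j}$ is thus convex, and $X\le\max(X_0,X_n)+2\epsilon$. For $R_0$ small, independently of $\tau$, $E$ and $n$, we can absorb $X$ on the left. As $X_0\le C$ and $E\ge1$, it follows that
$$H_u(r_j)^{1/2}\le C\big(2^{(n-j)\tau}H_u(r_n)^{1/2}+2^{-j\tau}E\big),\qquad0\le j\le n. \tag{3.8}$$

*Step 3: Supremum norms.* Clearly $H_u(r)^{1/2}\le C\omega_0(r)$. For $v$ as in (3.7), the inequality $H_v'\ge-CH_v$ bounds the mean of $v^2$ over $B_r^+$ by $CH_u(r)$. Thus (3.6) and (3.7) imply
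$$\omega_0(r/2)\le C\big(H_u(r)^{1/2}+Er^{\tau+2}\big).$$
Given $s\le r\le R_0/2$, apply (3.8) with the largest $j$ such that $r_j\ge2r$ and the smallest $n$ such that $r_n\le s$. Since $2^{n-j}\le Cr/s$ and $2^{-j}\le Cr/R_0$, the claim follows. ∎

We now propagate smallness along the boundary. The idea of giving up vanishing order in exchange for distance goes back to the proof of the Denjoy–Carleman theorem in [Bang 1953]. Here $u$ is only $C^{1,\alpha}$, and Lemma 3.5 takes the place of Taylor's formula.

**Theorem 3.6.** *Let $m$ be a quasianalytic weight sequence, and suppose that $|F|\le C^km_kx_d^k$ for all $k\ge1$. If $\omega_0(r)=O(r^k)$ for every $k$, then $u=0$ on a neighborhood of the origin in $B_R'$.*

*Proof.* By Lemma 3.5, there is $C_0\ge1$ such that
$$\omega_\xi(r)\le C_0^l\big((r/s)^l\omega_\xi(s)+m_lr^l\big) \tag{3.9}$$
for all integers $l\ge1$, all $\xi\in B'_{R_1}$ and $0<s\le r\le R_1$. Fix $0<\eta\le\min(R_1/2,1/(4eC_0))$ and set $\rho_k=\eta\,m_k^{-1/k}$. This sequence is nonincreasing, and $\sum_k\rho_k/k=\infty$.

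Call a pair $(\xi,k)$ *good* if $\omega_\xi(\rho_k)\le e^{-k}$. Letting $s\to0$ in (3.9), we see that $(0,k)$ is good for every $k$.

Suppose that $(\xi,k)$ is good and that $l<k$ satisfies
$$e^{-k/l}\le\eta\,\rho_k/\rho_l. \tag{3.10}$$
Then (3.9), with $s=\rho_k$ and $r=2\rho_l$, gives
$$\omega_\xi(2\rho_l)\le2(2C_0\eta)^l\le e^{-l}.$$
Hence $(\tilde\xi,l)$ is good for all $\tilde\xi\in B'_{R_1}$ with $|\tilde\xi-\xi|\le\rho_l$.

Let $k_0=1$, and let $k_{j+1}$ be the smallest $k>k_j$ that satisfies (3.10) with $l=k_j$. Such a $k$ exists, for otherwise $\rho_k$ would decay exponentially. For $k_j\le k<k_{j+1}$, we have $\rho_k\le\eta^{-1}\rho_{k_j}e^{-k/k_j}$. Consequently,
$$\sum_{k_j\le k<k_{j+1}}\frac{\rho_k}k\le\frac{\rho_{k_j}}{\eta\,k_j}\sum_{k\ge1}e^{-k/k_j}\le\frac{\rho_{k_j}}\eta,$$
and therefore $\sum_j\rho_{k_j}=\infty$.

Given $\xi\in B'_{R_1}$ and $j$, choose $J>j$ with $\sum_{i=j}^{J-1}\rho_{k_i}\ge|\xi|$. Start from the good pair $(0,k_J)$ and move along the segment from $0$ to $\xi$ in steps of length at most $\rho_{k_{J-1}},\dots,\rho_{k_j}$. This shows that $(\xi,k_j)$ is good. Thus $|u(\xi)|\le e^{-k_j}$ for every $j$. ∎

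At points of finite order, we have the following alternative. It is a variable-coefficient version of part of the analysis of singular points in [Garofalo and Petrosyan 2009], and it uses the sign behind the monotonicity formula of [Monneau 2003].

**Lemma 3.7.** *Suppose that $F=O(x_d^k)$ for every $k$, that $u(0)=0$, and that*
$$\kappa:=\sup\{\tau\mid\omega_0(r)=O(r^\tau)\}<\infty.$$
*Then $B_R'\cap\{\partial_du<0\}$ has positive upper density at the origin, or $u>0$ on a non-empty open truncated cone in $B_R'$ with vertex at the origin.*

*Proof.* Assume that the density is zero. Since $u$ is $C^1$, we have $\omega_0(r)\le Cr$ and $\kappa\ge1$. If $\kappa>1$, we let $s\to0$ and then $\tau\nearrow\kappa$ in Lemma 3.5. In both cases, using also (3.6),
$$|u(x)|\le C|x|^\kappa,\qquad|\nabla u(x)|\le C|x|^{\kappa-1}. \tag{3.11}$$

Call a polynomial *admissible* if it is harmonic, even in $x_d$ and nonnegative on $\{x_d=0\}$. Suppose that $r_n\to0$ and $c_n\ge r_n^\lambda$, and that $u(r_nx)/c_n$ is bounded by $C(1+|x|)^\lambda$ on half-balls exhausting the half-space. By (3.6), a subsequence converges locally in $C^1$ up to the boundary. The limit is harmonic, and its normal derivative vanishes by the density assumption. By reflection and Liouville's theorem, it is an admissible polynomial of degree at most $\lambda$.

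For an admissible $p$ that is homogeneous of degree $\ell\le\kappa$, define
$$\Phi_p(r)=r^{-\ell}\int_{\partial^+B_1}u(rx)\,p(x).$$
Green's formula and (3.11) give
$$r^{d-1+2\ell}\,\Phi_p'(r)=\int_{\partial^+B_r}(p\,\partial_\nu u-u\,\partial_\nu p)=\int_{B_r'}a_{dd}\,p\,\partial_du+O(r^{d-1+\ell+\kappa}).$$
The last integral is nonpositive, so
$$\Phi_p'(r)\le Cr^{\kappa-\ell}. \tag{3.12}$$

Fix $\lambda\in(\kappa,\lfloor\kappa\rfloor+1)$. Let $r_n$ maximize $r^{-\lambda}\omega_0(r)$ over $[1/n,R_1]$. The maxima tend to infinity and $r_n\to0$. By the above, $u(r_nx)/\omega_0(r_n)$ converges along a subsequence to a non-zero admissible polynomial. Its leading homogeneous part $p$ is admissible and has degree $\ell\le\kappa$. Orthogonality of spherical harmonics gives $\Phi_p(r_n)\ge cr_n^{\lambda-\ell}$ for large $n$ in the subsequence. For such $n$, (3.12) yields
$$\liminf_{r\to0}\Phi_p(r)\ge cr_n^{\lambda-\ell}-Cr_n^{\kappa+1-\ell}>0.$$
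In view of (3.11), this forces $\ell=\kappa$.

By (3.11), every accumulation point $P$ of $r^{-\kappa}u(rx)$ as $r\to0$ is admissible and homogeneous of degree $\kappa$. The last display shows $P\ne0$. Moreover, $\Phi_P$ has a limit at zero by (3.12). For two accumulation points $P$ and $\tilde P$, we therefore have
$$(P,P)=(P,\tilde P)=(\tilde P,\tilde P)\quad\text{in }L^2(\partial^+B_1).$$
Hence $P=\tilde P$ and $u(x)=P(x)+o(|x|^\kappa)$. A non-zero harmonic polynomial that is even in $x_d$ cannot vanish identically on $\{x_d=0\}$. So $P$ is positive in some direction of this hyperplane, and the cone exists. ∎

### 3.4 Quasianalytic loads

It remains to bring (3.1) into the form required by Theorem 3.6. The next construction is modeled on the almost analytic extensions of [Dyn'kin 1980].

**Lemma 3.8.** *Let $m$ be a weight sequence and let*
$$\mathcal Pw=\partial_d^2w+\sum_{|\beta|\le2,\ \beta_d\le1}\gamma_\beta\,\partial^\beta w+\gamma,$$
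*where $\gamma_\beta$ and $\gamma$ are of class $C^{\{m\}}$ near the origin. For small $R$, there is $w\in C^2(\overline{B_R^+})$ with $w=\partial_dw=0$ on $B_R'$ and*
$$|\mathcal Pw|\le C^{k+1}m_{k+4}\,x_d^k\qquad\forall k\ge0.$$

*Proof.* Write $t=x_d$. The Cauchy problem $\mathcal Pw=0$ with zero data has a unique formal solution $\sum_{n\ge0}c_n(x')t^{n+2}$ with smooth coefficients. We claim that
$$|\partial^\alpha c_n|\le C^{n+1}m_{n+4}\qquad\text{for }|\alpha|\le2. \tag{3.13}$$
Fix $\xi\in B_R'$ and put $N=n+4$. The value $\partial^\alpha c_n(\xi)$ does not change if $\gamma_\beta$ and $\gamma$ are replaced by their Taylor polynomials of degree $N$ at $\xi$. Since $m_i\le m_N^{i/N}$ for $i\le N$, these polynomials are bounded, uniformly in $\xi$ and $N$, on the complex polydisc around $\xi$ of radius $\sigma=c\,m_N^{-1/N}\le1$. Rescale by $\sigma$ and apply the Cauchy–Kovalevskaya theorem with a fixed majorant. The solution of the modified problem is then uniformly bounded on a polydisc of radius $c'\sigma$. Cauchy's estimates give (3.13).

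Let $w_n=\sum_{i<n}c_it^{i+2}$, so that $\mathcal Pw_n=O(t^n)$. For $|\beta|\le2$, the function $\partial^\beta w_n$ is a polynomial in $t$ of degree at most $n+1$, whose $i$-th coefficient is bounded by $C^{i+1}m_{\min(i,n)+4}$. In the term with $t^i$, $i<n$, expand $\gamma_\beta$ in $t$ with a remainder of order $n-i$. Likewise, expand $\gamma$ with a remainder of order $n$. All terms of degree less than $n$ cancel. Since $m_{i+4}m_{n-i}\le m_{n+4}$, we obtain
$$|\mathcal Pw_n|\le CT_n,\qquad T_n:=m_{n+4}(C_2t)^n,$$
for a sufficiently large constant $C_2$.

Let $\theta$ be smooth with $\theta=1$ on $[0,1]$ and $\theta=0$ on $[2,\infty)$. With the nonincreasing sequence $t_n=m_{n+3}/(4C_2m_{n+4})$, define
$$w=\sum_{n\ge0}c_n(x')\,t^{n+2}\,\theta(t/t_n).$$
If $C_2$ is large enough, the $n$-th summand and its derivatives up to order two are bounded by $CT_n$. The summand vanishes unless $t\le2t_n$, and in that case $T_i/T_{i-1}=t/(4t_i)\le1/2$ for $1\le i\le n$. Thus the series converges in $C^2$.

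If $t\le t_n$, the cut-offs in the first $n$ summands equal one, and therefore
$$|\mathcal Pw|\le|\mathcal Pw_n|+C\sum_{i\ge n,\ t\le2t_i}T_i\le CT_n.$$
Take $R\le t_0$. If $t\le t_n$ for all $n$, then $T_n\to0$ and $\mathcal Pw=0$. Otherwise, choose the largest $n$ with $t\le t_n$. This index minimizes $k\mapsto4^kT_k$, so $|\mathcal Pw|\le C4^kT_k$ for all $k$. ∎

**Theorem 3.9.** *Let $m$ be a quasianalytic weight sequence and let $\Gamma_0$ be locally the graph of a function of class $C^{\{m\}}$. Suppose that $f\in L^\infty(\Omega)$ agrees near each point of $\Gamma_0$ with a function that is of class $C^{\{m\}}$ in a neighborhood of that point. Then the stick set $\{|q|<1\}$ has positive upper density at q.e. point of $\Gamma^+\cup\Gamma^-$, and $f$ is a polyhedric load.*

*Proof.* By symmetry, it suffices to consider $\Gamma^+$. Take normal coordinates at a point of $\Gamma^+$. By Proposition 3.3 and the continuity of $q$, we have $y\ge0$ and $q>-1$ on $B_R'$.

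The operator $\mathcal Pw=b^{-1}L(x_d+w)+f$ satisfies the hypotheses of Lemma 3.8 with a finite shift of $m$. Let $w$ be the resulting function. To remove the zero-order term of $L$, choose a smooth $\vartheta>0$ with
$$L\vartheta=0\ \text{ in }B_R^+,\qquad\partial_d\vartheta=0\ \text{ on }B_R',\qquad\vartheta(0)=1.$$
Such a function is obtained by solving the mixed problem on a larger half-ball with a suitable positive constant on the spherical boundary. Then
$$u=(y-x_d-w)/\vartheta$$
solves (3.5) with coefficient matrix $\vartheta^2a$ and with $F=-\vartheta b\,\mathcal Pw$. On $B_R'$, we have $u=y/\vartheta$ and $\partial_du=(q-1)/\vartheta$.

The source term satisfies the hypothesis of Theorem 3.6 with a further shift of $m$, which is still quasianalytic. As the origin belongs to $\Gamma^+$, the function $u$ does not vanish on any neighborhood of it in $B_R'$. So $u$ has finite vanishing order there. By Lemma 3.7, the stick set has positive upper density at the chosen point, or the point is the vertex of an open truncated cone in $\Gamma_0$ on which $y>0$.

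Let $\Sigma\subset\Gamma^+$ be the set of points of the second kind. In any fixed chart, each point of $\Sigma$ is the vertex of an open truncated cone that misses $\Sigma$, because $y=0$ on $\Sigma$. After shrinking, these cones are translates of members of a countable family of truncated circular cones. Split $\Sigma$ into countably many pieces, each with a common cone and with diameter less than the radius of that cone. Within a piece, no point lies in the cone at another point. Hence each piece is contained in a Lipschitz graph over $\mathbb R^{d-2}$, or is a single point if $d=2$. By (C1), $\Sigma$ has zero capacity. This proves the first claim.

Every $v\in\mathcal C$ vanishes a.e. on the stick set. By the first claim and (C2), it vanishes q.e. on $\Gamma^+\cup\Gamma^-$. Lemma 2.2 completes the proof. ∎

*Proof of Theorem 3.1.* Theorem 3.9 gives (i) ⇒ (ii), since analytic functions are of class $C^{\{m\}}$. The implication (ii) ⇒ (iii) was recalled in (2.4). Finally, (iii) ⇒ (i) follows from Theorem 3.4. ∎

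Some familiar classes illustrate the result.

**Corollary 3.10.** *Let $\Gamma$ be piecewise analytic.*

*(i) Every load that is analytic near $\overline\Omega$ is polyhedric. So is every bounded load that vanishes near $\Gamma$.*

*(ii) Every Gevrey class of order $s>1$ contains a load that is not polyhedric and at which (2.4) fails for some direction.*

*(iii) Let $m_k=\prod_{j=1}^k\log^\sigma(j+e)$ with $\sigma\ge0$. All loads in $C^{\{m\}}(\overline\Omega)$ are polyhedric if and only if $\sigma\le1$.*

*Proof.* For (i), use Theorem 3.9 with $m_k=1$. For (ii), use Theorem 3.4 with $m_k=(k!)^{s-1}$. Part (iii) follows from Theorem 3.1, since $\sum_k1/(k\log^\sigma(k+e))$ diverges exactly for $\sigma\le1$. ∎

### 3.5 Monotone families of loads

Without quasianalyticity, counterexamples are still rare along a loading path. Monotone families have been used in this spirit for the generic regularity of free boundaries in [Monneau 2003; Fernández-Real and Ros-Oton 2021]. For polyhedricity, bounded loads suffice.

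**Theorem 3.11.** *Let $I\subset\mathbb R$ and let $f_t\in L^\infty(\Omega)$, $t\in I$, satisfy $f_s\le f_t$ and $f_s\ne f_t$ for $s<t$. Then $f_t$ is a polyhedric load for all but at most countably many $t$.*

*Proof.* Let $(y_t,q_t)$ be the solution for $f_t$, and set
$$U_t=\Gamma_0\cap\{q_t<1\},\qquad Z_t=\Gamma_0\cap\{y_t\le0\}.$$
Then $U_t$ is relatively open and $U_t\subset Z_t$.

We claim that $Z_t\subset U_s$ for $s<t$. By (2.3) and the strong maximum principle, $y_t>y_s$ in $\Omega$. Let $x\in Z_t$. If $y_s(x)<0$, then $q_s(x)=-1$. Otherwise, $y_s(x)=y_t(x)=0$, and Hopf's lemma gives $q_s(x)<q_t(x)\le1$. This proves the claim.

Denote by $V(G)$ the closed subspace of functions that vanish q.e. on $G$. For $s<t$, we have
$$V(Z_s)\subset V(U_s)\subset V(Z_t)\subset V(U_t).$$
The spaces $V(U_t)\ominus V(Z_t)$ are thus mutually orthogonal. As $V$ is separable, $V(U_t)=V(Z_t)$ outside a countable set of parameters.

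Fix a parameter $t$ outside this set, and let $\mathcal C$ and $\Gamma^\pm$ belong to $f_t$. Take $v\in\mathcal C$. Let $\chi$ be a cut-off that equals one near a given point of $\Gamma^+$ and whose support meets $\Gamma$ only in $\Gamma_0\cap\{q_t>-1\}$. Then $\chi v$ vanishes a.e. on $U_t$, hence q.e. on $U_t$ by (C2), and hence q.e. on $Z_t\supset\Gamma^+$. A countable covering gives $v=0$ q.e. on $\Gamma^+$. Applying the same argument to the family $-f_{-t}$ deals with $\Gamma^-$. Lemma 2.2 now yields the assertion. ∎

## 4 Conclusion

We close with three remarks.

First, Theorem 3.1 locates the exact range, on the scale of the classes $C^{\{m\}}$, of the obstruction found in [Christof and Wachsmuth 2018] for problem (2.1). On piecewise analytic domains, hypotheses on the contact set can be dropped for quasianalytic loads. In every non-quasianalytic class, no other method of proof can establish (2.4) without further hypotheses, because the formula is false. Up to the Riesz map, $S$ is the proximal map of the friction functional. By [Do 1992], the same threshold therefore decides whether this functional is twice epi-differentiable at all these solutions with the indicator of $\mathcal C$ as its second epi-derivative. For a fixed constant friction bound, this is the hypothesis of [Bourdin et al. 2022]. Theorem 3.4 concerns the formula (2.4) and does not assert that $S$ fails to be directionally differentiable.

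Second, the positive result has no counterpart in $H^{-1}(\Omega)$. Consider $-\Delta y+q=f$, $q\in\partial|y|$, with homogeneous Dirichlet conditions on the unit ball. The pair $y=x_1^2(1-|x|^2)$, $q=1$ solves this problem for a polynomial load. The zero set of $y$ has measure zero and positive capacity, so polyhedricity fails by [Christof and Wachsmuth 2018, Theorem 3.1]. In the friction problem, the corresponding degenerate sets have codimension two in $\mathbb R^d$ and zero capacity.

Third, the argument applies to the classical thin obstacle problem with a quasianalytic obstacle $\varphi(x')$. Let $U$ be its solution, and let $w$ be given by Lemma 3.8 for $\mathcal Pw=\Delta w+\Delta\varphi$. By Theorem 3.6, the function $U-\varphi-w$ has finite vanishing order at every free boundary point. Thus the contact of infinite order in the smooth examples of [Fernández-Real and Ros-Oton 2021] is already excluded by quasianalyticity.
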